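\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\def\paradot#1{\par\medskip\noindent{\bf\boldmath #1.}}
\def\P{\mathbf P}
\def\E{\mathbf E}
\def\N{\mathbb N}
\def\eps{\varepsilon}
\let\phi\varphi

\begin{document}
\title{\bf Sharp Thresholds for Learning in Continuously Parameterized Reactive Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study reinforcement learning along a single trajectory in environments that may depend on the whole past. Ryabko and Hutter showed that one policy attains the optimal average reward throughout any countable class of value-stable environments. They asked when countability can be dropped, in particular for continuously parameterized families. For every analytic metric space of parameters, and every regular superlogarithmic bound on the loss incurred in recovering from past actions, we give a covering condition that is necessary and sufficient for all Lipschitz families to be learnable. If the loss after $k$ steps is only required to be $o(k)$, the condition is countability itself. If the loss is $O(k^\alpha)$, the critical dimension is $2(1-\alpha)/\alpha$. The relevant notion is packing dimension for the limit of the average reward, and Hausdorff dimension for its upper limit. For $s$ times differentiable families with $D$ parameters, the critical exponent is $\alpha=2s/(2s+D)$. Finally, exponential concentration of rewards removes every restriction except separability, and no subexponential rate does.
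\end{abstract}

\centerline{\bf\small Keywords}
\begin{quote}\small
Reinforcement learning, self-optimizing policies, value-stability, uncountable classes, metric entropy, packing and Hausdorff dimension.
\end{quote}

\section{Introduction}

An agent that lives only once has to pay for its experiments out of the reward it is trying to collect. To test a hypothesis, it must first undo the effects of its earlier actions, and this may take longer as the history grows. A policy is called \emph{self-optimizing} for a class of environments if its average reward nevertheless converges to the optimal value in each of them. Whether such a policy exists depends on how quickly the environments forgive and on how large the class is. This paper determines the trade-off between the two.

\paradot{Earlier approaches}
Ryabko and Hutter \cite{RH08} call an environment \emph{value-stable} if an informed agent can recover from any $k$ steps at a loss of $o(k)$. They proved that every countable class of such environments has a self-optimizing policy, and that a loss of order $k$ is too much. The main problem they left open is to find the conditions under which countability can be lifted, since it rules out the continuously parameterized models used in statistics.

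The general results on Bayes-optimal agents \cite{Hut02} and on Thompson sampling \cite{LLOH16} also concern countable classes. Expert methods \cite{FM06} allow uncountably many environments but compete with a given list of policies. Compact classes are treated by Sunehag and Hutter \cite{SH12} and by Lattimore, Hutter and Sunehag \cite{LHS13}. There the rewards are discounted geometrically, and the agent is compared with the best continuation of its own history. The horizon is then bounded for each accuracy, and compactness suffices. We shall see that it does not suffice for the average reward.

The form of our answer follows Kleinberg, Slivkins and Upfal \cite{KSU19}, who find the best regret for Lipschitz bandits over each metric space. Their metric is on the arms, and actions have no lasting effect. Sublinear regret is then possible on every compact space, and countability and dimension determine its rate. Here the metric is on the environments, and countability and dimension determine whether learning is possible at all.

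\paradot{What is new}
We characterize the parameter spaces over which every Lipschitz family of value-stable environments is learnable, for a given bound on the recovery loss (Theorem~\ref{th:main}). At one extreme this gives a converse to the theorem of \cite{RH08}: every uncountable Borel parameter space carries a Lipschitz family of value-stable environments that cannot be learned. Faster recovery admits larger spaces. With $D$ real parameters, the critical recovery loss is
\[
 k^{2/(D+2)}(\ln k)^{D/(D+2)}.
\]
We then find the thresholds for the weaker goal of upper self-optimizingness (Theorem~\ref{th:dim}), for smoother parameterizations (Theorem~\ref{th:smooth}), and for stronger concentration of rewards (Theorem~\ref{th:exp}). In particular, every infinitely differentiable finite-dimensional model is learnable as soon as its recovery loss is $O(k^\alpha)$ for some $\alpha<1$. No Markov or stationarity assumption is made, and the optimal value is not assumed to be continuous in the parameter.

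\paradot{Contents}
Sections~\ref{sec:not} and~\ref{sec:setup} contain the definitions. Section~\ref{sec:main} states the theorems and explains them informally, and Section~\ref{sec:ex} gives examples. The negative statements are proved in Section~\ref{sec:nec}. Section~\ref{sec:disc} discusses what remains open. The policies are constructed in the appendix.

\section{Notation and Definitions}\label{sec:not}

\paradot{Agents and environments}
At step $k=1,2,\dots$ the agent chooses an action $y_k$ and receives a percept $x_k$, which consists of a reward $r_k\in[0,1]$ and an observation. Actions and percepts range over fixed finite sets. We write $z_{<k}$ for the history before step $k$, and $r_{k..m}=r_k+\dots+r_m$. An \emph{environment} $\nu$ specifies a distribution $\nu(\cdot|hy)$ of the next percept for each history $h$ and action $y$. A history is \emph{$\nu$-possible} if each of its percepts has positive conditional probability. The law of the continuation of $h$ under $\nu$ and a policy $p$ is $\P^p_\nu(\cdot|h)$. The policies we construct are deterministic. The negative results hold for randomized policies as well.

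\paradot{Distance between environments}
Let $\Delta(\nu,\mu)$ be the larger of
\[
 \sup_{h,y}\ \ln\sum_x\frac{\nu(x|hy)^2}{\mu(x|hy)}
\]
and the same expression with $\nu$ and $\mu$ exchanged, where $0/0=0$. This is the worst one-step R\'enyi divergence of order two. If it is finite, the two environments have the same possible histories. For any event $E$ determined by the $L$ steps after $h$,
\begin{equation}\label{eq:change}
 \P^p_\nu(E|h)^2\le e^{L\Delta(\nu,\mu)}\,\P^p_\mu(E|h).
\end{equation}
Indeed, conditioning on one step at a time shows that the likelihood ratio has second moment at most $e^{L\Delta(\nu,\mu)}$ under $\mu$. Now apply the Cauchy--Schwarz inequality.

\paradot{Parameter spaces}
Let $(\Theta,\rho)$ be a metric space. For $A\subset\Theta$, let $N(A,\delta)$ be the least number of sets of diameter at most $\delta$ that cover $A$. The upper box dimension of $A$ is $\limsup_{\delta\to0}\ln N(A,\delta)/\ln(1/\delta)$. The packing dimension $\dim_P\Theta$ is the infimum of those $t$ for which $\Theta$ is a countable union of sets of upper box dimension at most $t$. Hausdorff dimension is denoted by $\dim_H$. The space $\Theta$ is \emph{analytic} if it is a continuous image of $\N^\N$. Every nonempty Borel subset of a complete separable metric space is analytic.

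\section{Setup}\label{sec:setup}

We recall the notions of \cite{RH08}. An environment $\nu$ is \emph{explorable}, with value $V^*_\nu$, if $r_{1..m}/m\to V^*_\nu$ a.s.\ under some policy, and $\limsup r_{1..m}/m\le V^*_\nu$ a.s.\ under every policy. A policy is \emph{self-optimizing} for a class if $r_{1..m}/m\to V^*_\nu$ a.s.\ in each member $\nu$. It is \emph{upper self-optimizing} if $\limsup r_{1..m}/m=V^*_\nu$ a.s.\ in each member.

\begin{definition}[value-stability and recovery rate]
An explorable environment $\nu$ is \emph{value-stable} if there are numbers $r^\nu_i\in[0,1]$ with $r^\nu_{1..n}/n\to V^*_\nu$, and functions $d_\nu,\phi_\nu$ with $d_\nu(k,\eps)=o(k)$ and $\sum_n\phi_\nu(n,\eps)<\infty$ for each $\eps>0$, such that the following holds. Every $\nu$-possible history $z_{<k}$ has a \emph{recovering policy} $p$, which satisfies
\begin{equation}\label{eq:vs}
 \P^p_\nu\big(r^\nu_{k..k+n}-r_{k..k+n}>d_\nu(k,\eps)+n\eps\ \big|\ z_{<k}\big)\le\phi_\nu(n,\eps)
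\end{equation}
for all $n$ and $\eps$. A class has \emph{recovery rate} $d$ if all its members are value-stable with $d_\nu(k,\eps)=O(d(k))$. The implied constant may depend on $\nu$ and $\eps$.
\end{definition}

\begin{definition}[parameterized families]
A family $(\nu_\theta)_{\theta\in\Theta}$ is \emph{continuous} if $\Delta(\nu_\theta,\nu_{\theta'})\to0$ whenever $\theta'\to\theta$. It is \emph{Lipschitz} if $\Delta(\nu_\theta,\nu_{\theta'})\le K\rho(\theta,\theta')^2$ for some constant $K$.

For an integer $s\ge1$, a family over $[0,1]^D$ is $C^s$ if each function $\theta\mapsto\nu_\theta(x|hy)$ either vanishes identically or has a logarithm with continuous partial derivatives of orders $1,\dots,s$, bounded uniformly in $h,y,x$. It is $C^\infty$ if it is $C^s$ for every $s$.
\end{definition}

A family whose log-probabilities are uniformly Lipschitz in $\theta$ is Lipschitz in this sense. Indeed, a likelihood ratio with mean one and values in $[e^{-t},e^t]$ has second moment at most $e^t+e^{-t}-1\le e^{t^2}$. In particular, $C^1$ families are Lipschitz.

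The next definition gives the condition that replaces countability. A \emph{gauge} is a positive function $g$ on $\N$ such that $g(k)/\ln k\to\infty$ and, for large $k$, $g(k)$ is nondecreasing and $g(k)/k$ is nonincreasing. For large $k$ put
\[
 \delta_g(k)=\sqrt{\ln g(k)/g(k)}.
\]

\begin{definition}[thin spaces]
A metric space is \emph{$g$-thin} if it is a countable union of sets $A$, each of which satisfies
\begin{equation}\label{eq:thin}
 N\big(A,C\delta_g(k)\big)\le C\,\frac{k}{g(k)}
\end{equation}
for some constant $C=C(A)$ and all large $k$.
\end{definition}

Subsets and countable unions of $g$-thin sets are $g$-thin.

\section{Main Results}\label{sec:main}

\begin{theorem}[thin $\Leftrightarrow$ self-optimizing]\label{th:main}
Let $\Theta$ be an analytic metric space and $g$ a gauge. The following are equivalent.
\begin{itemize}
\item[(i)] Every Lipschitz family over $\Theta$ that has a recovery rate $d=o(g)$ has a self-optimizing policy.
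\item[(ii)] $\Theta$ is $g$-thin.
\end{itemize}
The implication (ii)$\Rightarrow$(i) holds for all metric spaces. If (ii) fails, there is a counterexample to (i) with binary actions, observations and rewards, and with $V^*_\nu\equiv1$, such that every policy has $\liminf\E\,r_{1..m}/m\le3/4$ in some member.
\end{theorem}

Here is the reason for the shape of (\ref{eq:thin}). Around time $k$, a hypothesis has to be followed for a number of steps $L$ that exceeds the recovery loss. The agent can therefore afford $o(k/L)$ unsuccessful trials. Summability of $\phi_\nu$ lets us make the failure probability of the true hypothesis an arbitrary negative power of $L$. By (\ref{eq:change}), every hypothesis within distance about $\sqrt{\ln L/L}$ of the truth then works as well. So it is enough to search a net of this mesh.

Our policy lets each point of the net announce the reward it can guarantee in the next $L$ steps. It follows the highest announcement and drops the points that break their word too often. Conversely, if the nets are too large, we hide a password in the parameter so that each guess takes $L$ steps.

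\begin{corollary}[countability and cubes]\label{cor}\
\begin{itemize}
\item[(i)] Let $\Theta$ be analytic. Every Lipschitz family of value-stable environments over $\Theta$ has a self-optimizing policy if and only if $\Theta$ is countable.
\item[(ii)] For $\Theta=[0,1]^D$, statement (i) of Theorem~\ref{th:main} holds if and only if
\[
 g(k)=O\big(k^{2/(D+2)}(\ln k)^{D/(D+2)}\big).
\]
\end{itemize}
\end{corollary}

\begin{proof}
(i) Sufficiency is \cite[Theorem~3]{RH08}. For necessity take $g(k)=k$. Then $\delta_g(k)\to0$, and (\ref{eq:thin}) forces $A$ to be finite.

(ii) In any countable cover of the cube some set has positive outer Lebesgue measure, and its covering numbers are of order $\delta^{-D}$. So the cube is $g$-thin exactly when $\delta_g(k)^{-D}=O(k/g(k))$. This says that $g^{1+D/2}/(\ln g)^{D/2}=O(k)$, which is equivalent to the stated bound.
\end{proof}

\paradot{Upper self-optimizingness}
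For polynomial recovery rates, the two learning criteria of \cite{RH08} correspond to the two classical fractal dimensions. A similar pairing is known for the prediction of individual sequences \cite{AHLM07}.

\begin{theorem}[critical dimension]\label{th:dim}
Let $0<\alpha<1$ and $D_\alpha=2(1-\alpha)/\alpha$. Consider Lipschitz families over $\Theta$ with recovery rate $k^\alpha$.
\begin{itemize}
\item[(i)] If $\dim_P\Theta<D_\alpha$, each of them has a self-optimizing policy. If $\Theta$ is analytic and $\dim_P\Theta>D_\alpha$, one of them has none.
\item[(ii)] If $\dim_H\Theta<D_\alpha$, each of them has an upper self-optimizing policy. If $\Theta$ is compact and $\dim_H\Theta>D_\alpha$, one of them has none.
\end{itemize}
\end{theorem}

\paradot{Smooth families}
In a smooth family, the trial of one hypothesis gives information about others. On a cube of side $L^{-1/(2s)}$, a $C^s$ family is a polynomial in $\theta$ up to an error that is hardly visible in $L$ steps. A few unsuccessful trials then dispose of the whole cube. Thus about $L^{D/(2s)}$ trials are needed in place of $L^{D/2}$.

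\begin{theorem}[critical exponent]\label{th:smooth}
Let $s,D\ge1$ be integers and $0<\alpha<1$.
\begin{itemize}
\item[(i)] If $\alpha<2s/(2s+D)$, every $C^s$ family over $[0,1]^D$ with recovery rate $k^\alpha$ has a self-optimizing policy.
\item[(ii)] If $\alpha>2s/(2s+D)$, some such family does not even have an upper self-optimizing policy.
\item[(iii)] For any countable union of $C^\infty$ families, one policy is self-optimizing in every member that has recovery rate $k^\gamma$ for some $\gamma<1$, where $\gamma$ may depend on the member.
\item[(iv)] Some $C^\infty$ family over $[0,1]$ with recovery rate $k/\ln k$ has no upper self-optimizing policy.
\end{itemize}
\end{theorem}

\paradot{Exponential concentration}
So far $\phi_\nu$ has only been summable. If it decays exponentially, then (\ref{eq:change}) tolerates a fixed error in the parameter, and the nets need not be refined as time passes.

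\begin{theorem}[critical concentration]\label{th:exp}\
\begin{itemize}
\item[(i)] Consider a continuous family of value-stable environments over a separable metric space. Suppose that $\phi_\nu(n,\eps)\le Ce^{-n/C}$, with $C=C(\nu,\eps)$, for each member $\nu$ and each $\eps>0$. Then the family has a self-optimizing policy.
\item[(ii)] For every nonnegative $\psi(n)=o(n)$, there is a $C^\infty$ family of value-stable environments over $[0,1]$ with $\phi_\nu(n,\eps)\le C_\eps e^{-\psi(n)}$ that has no self-optimizing policy.
\end{itemize}
\end{theorem}

The policies of Theorems~\ref{th:main}, \ref{th:dim} and~\ref{th:smooth} are built from the conditional probabilities, the parameterization and the rate alone. They are not given $V^*_\nu$, $r^\nu_i$, $\phi_\nu$ or the recovering policies, and their analysis applies (\ref{eq:vs}) only to the true environment. Moreover, all our lower bounds on the average reward are proved in terms of $\lim r^\nu_{1..n}/n$. They therefore extend to the non-recoverable, worst-case value-stable environments of \cite[Section~5]{RH08}.

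\section{Examples}\label{sec:ex}

\paradot{Smooth models with arbitrary memory}
Let $\Phi(h,y)$ be any bounded vector of features of the whole history and the action. Let $X(h,y)$ be any nonempty set of allowed percepts, and let the functions $F_x$ be infinitely differentiable on Euclidean space. For $\theta\in\mathbb R^D$ put
\[
 \nu_\theta(x|hy)\ \propto\ \exp F_x\big(\theta,\Phi(h,y)\big),\qquad x\in X(h,y).
\]
This covers logistic models and feed-forward networks with smooth activations. On each unit cube of parameters it is a $C^\infty$ family. By Theorem~\ref{th:smooth}(iii), for any countable collection of such models, one policy is self-optimizing at all parameter values at which the recovery loss is $O(k^\gamma)$ for some $\gamma<1$.

Taking $\Phi$ to indicate the last percept and the action, and letting the supports vary, gives all Markov decision processes on the percept set. The ergodic ones have bounded recovery loss \cite[Proposition~9]{RH08}. So the known learnability of this uncountable class, the example mentioned with the open problem, follows from value-stability and smoothness alone.

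\paradot{Square-root recovery}
The infinitely armed bandit of \cite[Claim~10]{RH08}, in the version with a move back to the first arm, has recovery rate $\sqrt k$. At this rate, all Lipschitz families with one or two real parameters are learnable, by Corollary~\ref{cor}(ii). Some family with three parameters is not, by Theorem~\ref{th:dim}. Every $C^2$ family with three parameters is learnable again, by Theorem~\ref{th:smooth}.

\paradot{A space that separates the two criteria}
Let $\Theta\subset[0,1]$ consist of the numbers with a binary expansion that vanishes at all positions in the intervals $[(2i)!,(2i+1)!)$, $i\ge1$. This compact set has Hausdorff dimension $0$ and packing dimension $1$. For $2/3<\alpha<1$, every Lipschitz family over $\Theta$ with recovery rate $k^\alpha$ has an upper self-optimizing policy, but some such family has no self-optimizing policy.

\section{Necessity of the Conditions}\label{sec:nec}

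From now on, \emph{epoch $j$} is the set of steps $I_j=\{2^j,\dots,2^{j+1}-1\}$. All our counterexamples are instances of one construction.

\paradot{Environments with locks}
Fix an infinite set $J$ of \emph{locked} epochs. Each $j\in J$ is divided into $R_j=2^j/T_j$ \emph{rounds} of length $T_j$, where $T_j$ is a power of two, $T_j\to\infty$ and $R_j\to\infty$. Choose biases $\beta_j$ with
\begin{equation}\label{eq:beta}
 \sqrt{8\ln T_j/T_j}\le\beta_j\le1/4,
 \qquad\text{and put}\quad \kappa_j=e^{-T_j\beta_j^2/2}\le T_j^{-4}.
\end{equation}
Unless stated otherwise, $\beta_j$ equals its lower bound. For each word $w\in\{0,1\}^{T_j}$ choose a continuous function $f_{j,w}:\Theta\to[0,1]$, in such a way that $\max_wf_{j,w}(\theta)=1$ for all $\theta$.

The environment $\nu_\theta$ has binary actions, observations and rewards. Outside the locked epochs, the reward is $1$ and the observations are fair coin tosses. In a locked epoch $j$ the rules are as follows.
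\begin{itemize}
\item The observations in the first round are fair. If the actions in round $i$ form the word $w$, the observations in round $i+1$ are independent and equal $1$ with probability $\frac12+\beta_jf_{j,w}(\theta)$.
\item The rewards in the first two rounds are $1$. In each later round, all rewards are $1$ if the fraction of ones observed in the preceding round is at least $(1+\beta_j)/2$. Otherwise they are all $0$, and the round is \emph{lost}.
\end{itemize}
By Hoeffding's inequality, round $i+2$ is lost with probability at most $\kappa_j$ if $f_{j,w}(\theta)=1$, and with probability at least $1-\kappa_j$ if $f_{j,w}(\theta)=0$.

The reward is the same function of the history for all $\theta$, and the probabilities of the observations lie in $[1/4,3/4]$. Hence
\begin{equation}\label{eq:lip}
 \Delta(\nu_\theta,\nu_{\theta'})\le\tfrac{16}3\sup_{j,w}\beta_j^2\big(f_{j,w}(\theta)-f_{j,w}(\theta')\big)^2.
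\end{equation}
Let $\tau(k)$ be the largest $T_j$ with $j\in J$ and $2^j\le k$, or $1$ if there is no such $j$. Then $\tau(k)=o(k)$.

\begin{lemma}[locks are value-stable]\label{lem:lock}
Each $\nu_\theta$ is value-stable with $V^*_\nu=1$, $r^\nu_i\equiv1$ and $d_\nu(k,\eps)=3\tau(k)+C_\eps$.
\end{lemma}

\begin{proof}
Given $z_{<k}$, play a fixed word with $f_{j,w}(\theta)=1$ in every round that begins at step $k$ or later. If $k$ lies in a locked epoch, its round and the next two rounds of that epoch cost at most $3\tau(k)$. The remaining rounds are lost independently, each with probability at most $T_j^{-4}$. Let $S$ be the loss from these rounds during the steps $k,\dots,k+n$.

Since $T_j\to\infty$, we have $\E S\le C_\eps+\eps n/2$. Also, $S$ is a sum of at most $n+1$ independent terms, whose variances and fourth central moments are at most $T_j^4\kappa_j\le1$. Therefore
\[
 \P(S>C_\eps+\eps n)\le\frac{(n+1)+3(n+1)^2}{(\eps n/2)^4},
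\]
which is summable in $n$. Taking $k=1$ and using the Borel--Cantelli lemma shows that the average reward $1$ is attained. No policy can do better, so $\nu_\theta$ is explorable.
\end{proof}

\paradot{Locks from separated sets}
Let $S_1,\dots,S_M\subset\Theta$ be nonempty sets at mutual distance at least $2\beta_j$, where $M<2^{T_j}$. Take distinct words $w_0,\dots,w_M$ and put
\begin{equation}\label{eq:sep}
\begin{aligned}
 f_{j,w_a}(\theta)&=\min\big\{1,\ (2-\rho(\theta,S_a)/\beta_j)^+\big\}\qquad(1\le a\le M),\\
 f_{j,w_0}(\theta)&=\min\big\{1,\ \textstyle\min_a\rho(\theta,S_a)/\beta_j\big\}.
\end{aligned}
\end{equation}
Let $f_{j,w}=0$ for all other words. The maximum over $w$ is $1$ everywhere. On $S_a$, the function of $w_a$ equals $1$ and all others vanish. At distance at least $2\beta_j$ from all the sets, the function of $w_0$ equals $1$ and all others vanish. Each $\beta_jf_{j,w}$ is $1$-Lipschitz, so by (\ref{eq:lip}) a family built from such locks is Lipschitz.

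\begin{proof}[Proof of Theorem~\ref{th:main}, necessity]
Suppose that $\Theta$ is not $g$-thin. We build a tree of separated sets, in the manner of the ball-trees of \cite{KSU19}, and give each node its own locked epoch. Write $g_j=g(2^j)$, and fix $c$ with $g(k)\le ck$ for all $k$.

Let $\iota:\N^\N\to\Theta$ be continuous and onto. Remove from $\N^\N$ every cylinder whose image is $g$-thin, and call the remaining closed set $F$. There are only countably many cylinders, so the removed part has a $g$-thin image. Hence $F\neq\emptyset$, and $\iota(Q\cap F)$ is not $g$-thin for any cylinder $Q$ that meets $F$. Call such a set $Q\cap F$ a \emph{cell}.

\emph{Splitting a cell.} Let $U$ be a cell and $m\ge1$ an integer. Since $\iota(U)$ is not $g$-thin, there are arbitrarily large $k$ with
\[
 N\big(\iota(U),16m\delta_g(k)\big)>16mk/g(k).
\]
For such a $k$, let $2^{j-1}<k\le2^j$, and let $T_j$ be the power of two in $(g_j/(2m),g_j/m]$. By the eventual monotonicity of $g$ and $\delta_g$,
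\[
 N\big(\iota(U),16m\delta_g(2^j)\big)>8m2^j/g_j>4R_j.
\]
So $\iota(U)$ contains $4R_j$ points at mutual distances greater than $8m\delta_g(2^j)$; otherwise the balls around a maximal such set would form a smaller cover. Moreover, $2\beta_j\le8\sqrt m\,\delta_g(2^j)$. By continuity of $\iota$, the cell $U$ contains $4R_j$ cells, given by longer cylinders, whose images are at mutual distance at least $2\beta_j$. These are the \emph{children} of $U$.

\emph{The family.} Start with the root $F$ and split the nodes one at a time, in breadth-first order, using successive integers $m\ge16c$. Each time take $j$ larger than all earlier epochs, and so large that $T_j\ge j+3$ and that $\beta_j$ is below $1/4$ and below all earlier biases. Then $4R_j<2^{T_j}$ and $R_j\ge m/c\ge16$. Lock epoch $j$ by applying (\ref{eq:sep}) to the images of the children. The resulting family is Lipschitz. Since $T_j\le g_j/m$, its recovery rate $\tau$ is $o(g)$.

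\emph{No policy learns it.} Let $U$ be a node with epoch $j$, and let $U'$ be a node with epoch $j'<j$. We claim that all functions $f_{j',w}$ are constant on $\iota(U)$. If $U'$ is an ancestor of $U$, then $\iota(U)$ lies in the image of one child of $U'$. If not, $U$ and $U'$ lie in different children of a common ancestor, so their images are at distance at least $2\beta_{j'}$. In both cases the claim follows from the properties of (\ref{eq:sep}).

Fix a policy. By the claim, the history before epoch $j$ has the same law for all $\theta\in\iota(U)$. Let $\P_0$ be this law, continued through epoch $j$ with fair observations. At most $R_j$ words are played in the epoch. Hence one of the $4R_j$ children has a word that is played with $\P_0$-probability at most $1/4$. For $\theta$ in the image of this child, the true law agrees with $\P_0$ on the event that the word is not played. The expected reward in epoch $j$ is therefore at most
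\[
 2^j\big(1/4+2/R_j+\kappa_j\big)\le2^{j-1},
\]
and the expected average reward at the end of the epoch is at most $3/4$.

Descend from the root, always to such a child. Since $F$ is closed and the cylinders get longer, the cells on this branch have a common point. At its image $\theta$, the expected average reward is at most $3/4$ infinitely often. By bounded convergence, the policy is not self-optimizing.
\end{proof}

The remaining negative results use a measure in place of the tree.

\begin{lemma}[locks that stay closed]\label{lem:closed}
Suppose that $\sum_{j\in J}\kappa_j<\infty$ and that some Borel probability measure $\lambda$ on $\Theta$ satisfies
\begin{equation}\label{eq:closed}
 \sum_{j\in J}R_j\max_w\lambda\{\theta:f_{j,w}(\theta)>0\}\le\tfrac12.
\end{equation}
Then the family has no self-optimizing policy. If $J$ contains all large integers, it has no upper self-optimizing policy.
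\end{lemma}

\begin{proof}
Fix a policy, and let $\P_0$ be the law of the play when all $f_{j,w}$ are replaced by zero. Let $G_\theta$ be the event that $f_{j,w}(\theta)=0$ for every $j\in J$ and every word $w$ played in epoch $j$. On $G_\theta$, the law under $\nu_\theta$ agrees with $\P_0$. By (\ref{eq:closed}), each play belongs to $G_\theta$ for a set of $\theta$ of measure at least $1/2$. Fubini's theorem gives a $\theta$ with $\P_0(G_\theta)\ge1/2$.

Under $\P_0$, the reward in epoch $j\in J$ after its first two rounds has expectation at most $2^j\kappa_j$. As $\sum\kappa_j<\infty$ and $R_j\to\infty$, the reward in epoch $j\in J$ is a.s.\ $o(2^j)$. The same then holds with probability at least $1/2$ under $\nu_\theta$. On this event the average reward has lower limit at most $1/2$. It tends to $0$ if all large epochs are locked.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dim}, negative parts]
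(i) For $g(k)=k^\alpha$, a set satisfying (\ref{eq:thin}) has upper box dimension at most $(1-\alpha)/(\alpha/2)=D_\alpha$. So $\Theta$ is not $g$-thin, and Theorem~\ref{th:main} applies.

(ii) We use two published results. First, a compact metric space of Hausdorff dimension greater than $D_\alpha$ has a closed subset $S$ with $\dim_HS>D_\alpha$ on which $\rho\le u\le C\rho$ for some ultrametric $u$ and constant $C$ \cite[Theorem~1.4]{MN13}. Second, by Frostman's lemma for compact metric spaces \cite{How95}, for every $0<t<\dim_HS$ there is a Borel probability measure $\lambda$ on $S$ that gives mass $O(\delta^t)$ to all balls of radius $\delta$. Fix such a $t>D_\alpha$.

Let $J=\{j\ge j_0\}$ and $T_j=2^{\lceil\alpha j\rceil}$. The relation $u\le2C\beta_j$ is an equivalence relation on $S$ with finitely many classes. They are at mutual $\rho$-distance at least $2\beta_j$, and each has measure at most $\omega_j=C'\beta_j^t$. Merge them greedily into at most $1+1/\omega_j$ sets of measure at most $2\omega_j$. For large $j$ there are fewer than $2^{T_j}$ sets, and we apply (\ref{eq:sep}) to them.

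The family is Lipschitz and has recovery rate $k^\alpha$. The $j$-th term of (\ref{eq:closed}) is at most
\[
 2R_j\omega_j=O\big(j^{t/2}\,2^{(1-\alpha-\alpha t/2)j}\big),
\]
which is summable because $t>D_\alpha$. Lemma~\ref{lem:closed} applies when $j_0$ is large.
\end{proof}

\paradot{Smooth locks}
Let $\Theta=[0,1]^D$, with Lebesgue measure $\lambda$. Fix a $C^\infty$ function $\chi:\mathbb R^D\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^D$ and vanishes outside $[-1,1]^D$. Given $\sigma_j\le1$, cover $\Theta$ by $\lceil1/\sigma_j\rceil^D$ cubes of side $\sigma_j$. Assign a word $w$ to each centre $c$, and put $f_{j,w}(\theta)=\chi((\theta-c)/\sigma_j)$. Unassigned words get the function $0$. In each use below there are enough words once the locked epochs are large. The family is $C^s$ if $\beta_j\sigma_j^{-s}$ is bounded, and (\ref{eq:closed}) holds if $\sum_{j\in J}R_j(2\sigma_j)^D\le1/2$.

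\begin{proof}[Proof of Theorem~\ref{th:smooth}(ii) and (iv)]
Let $J=\{j\ge j_0\}$ with $j_0$ large. For (ii), take $T_j=2^{\lceil\alpha j\rceil}$ and $\sigma_j=\beta_j^{1/s}$. Then
\[
 R_j\sigma_j^D=O\big(j^{D/(2s)}\,2^{(1-\alpha-\alpha D/(2s))j}\big)
\]
is summable. For (iv), take $D=1$ and $\sigma_j=j^{-3}$, and let $R_j$ be the power of two in $[j,2j)$. Then $R_j\sigma_j$ is summable, $\tau(k)=O(k/\ln k)$, and $\beta_j\sigma_j^{-s}\to0$ for every $s$. In both cases apply Lemmas~\ref{lem:lock} and~\ref{lem:closed}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exp}(ii)]
Use smooth locks with $D=1$. In the $m$-th locked epoch $j$, where $m\ge1$, let $R_j=2^m$, $\sigma_j=2^{-2m-2}$ and $\beta_j=2^{-m^2-1}$. The family is $C^\infty$, and $\sum 2R_j\sigma_j=1/2$. For fixed $m$, the quantity $-\ln\kappa_j$ grows linearly in $2^j$. We may therefore take this epoch $j$ so late that (\ref{eq:beta}) holds and
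\[
 R_j\kappa_j\le2^{-m}e^{-\psi(n)}\qquad\text{for all }n\le m2^{j+1}.
\]
By Lemma~\ref{lem:closed}, there is no self-optimizing policy.

In the proof of Lemma~\ref{lem:lock}, the event $S>\eps n$ requires a lost round in an epoch with $2^{j+1}>\eps n$. For $n$ large in terms of $\eps$, every such locked epoch has $m\ge1/\eps$, and so $n\le m2^{j+1}$. A union bound gives $\P(S>\eps n)\le e^{-\psi(n)}$. The finitely many smaller $n$ are absorbed in the constant.
\end{proof}

\section{Discussion}\label{sec:disc}

\paradot{Summary}
For Lipschitz families over analytic spaces, countability is exactly the condition that goes with unrestricted value-stability. It can be weakened in return for faster recovery, to the extent given by (\ref{eq:thin}), or in return for exponential concentration. Smoothness improves the first trade-off, but even infinite smoothness does not make $o(k)$ recovery sufficient. In all our counterexamples the members share their reward function, their optimal value and the functions $d_\nu$ and $\phi_\nu$. Telling these to the agent would therefore not move the thresholds.

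\paradot{Outlook}
Theorem~\ref{th:main} characterizes the spaces over which \emph{all} families are learnable. A particular family over a larger space may of course be learnable, and we do not characterize individual classes. The theorem also assumes that the members share a rate $d=o(g)$, up to individual constants. We have not settled whether it is enough for each member separately to have recovery loss $o(g)$. The cases of equality in Theorems~\ref{th:dim}(ii) and~\ref{th:smooth} are left open. Finally, our policies plan by exhaustive search, and we make no claim about their efficiency.

\appendix
\section{Proofs of the Positive Results}

Divide epoch $j$ into $B_j=2^j/L_j$ \emph{blocks} of length $L=L_j$, where $L_j$ is a power of two, $L_j\to\infty$ and $L_j=o(2^j)$. Policies are specified for large $j$. Wherever no action is specified, a fixed one is taken. For a block $b$, write $r_b$ and $r^\nu_b$ for the sums of $r_k$ and $r^\nu_k$ over $k\in b$. Our aim is to show that almost surely
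\begin{equation}\label{eq:goal}
 \sum_{b\subset I_j}\big(r^\nu_b-\eps L_j-r_b\big)^+=o(2^j).
\end{equation}
Summing over the blocks completed by step $m$ then gives $r_{1..m}\ge r^\nu_{1..m}-\eps m-o(m)$. If this holds in the true environment $\nu$ for every $\eps>0$, then $\liminf r_{1..m}/m\ge V^*_\nu$ a.s. Explorability supplies the matching upper bound.

\begin{lemma}[polynomial confidence]\label{lem:block}
Let $\nu$ be value-stable, with $\max_{k\in I_j}d_\nu(k,\eta)=o(L_j)$ for every $\eta>0$. For each $\eps>0$ and all large $j$, the following holds for every block $b\subset I_j$ and every $\nu$-possible history $h$ that ends just before $b$: some policy $p$ satisfies
\[
 \P^p_\nu(r_b<r^\nu_b-\eps L\mid h)\le L^{-15}.
\]
\end{lemma}

\begin{proof}
We may assume $\eps<1$. Let $\eta=\eps/4$, fix a power of two $m\ge16/\eta$, and cut $b$ into $m$ parts of length $\ell=L/m$. Since $\phi_\nu(\cdot,\eta)$ is summable, some integer $n\in[(1-\eta)\ell,\ell)$ has $\phi_\nu(n,\eta)\le C/L$, where $C$ does not depend on $j$.

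In each part, follow the recovering policy of the history at its start. Except with conditional probability $C/L$, the loss on a part starting at step $k$ is at most $d_\nu(k,\eta)+\eta n+\eta\ell\le3\eta\ell$. The probability that $16$ or more parts are exceptional is at most $2^m(C/L)^{16}\le L^{-15}$. Otherwise the loss on $b$ is at most $3\eta L+15\ell\le\eps L$.
\end{proof}

\paradot{Experts}
An \emph{expert} for epoch $j$ supplies, for each block $b$, a policy and a number not exceeding $L$, called its \emph{bid}. It \emph{fails} in $b$ if it is followed there and $r_b$ is below the bid.

Any environment $\mu$ defines an expert. Its bid $q(\mu,b)$ is the largest $u$ such that, from every $\mu$-possible history $h$ ending just before $b$, some policy $p$ has $\P^p_\mu(r_b<u|h)\le L^{-7}$. The expert follows such a policy. The maximum exists because there are only finitely many histories, deterministic policies for the block, and values of $r_b$.

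\begin{lemma}[nearby models are good experts]\label{lem:bid}
Let $\nu$ be as in Lemma~\ref{lem:block}, and let $\eps>0$. For all large $j$, every $\mu$ with $\Delta(\nu,\mu)\le(\ln L)/L$ has the following properties in every block $b\subset I_j$. Its bid is at least $r^\nu_b-\eps L$. Under $\nu$, from any possible history, it fails with probability at most $L^{-3}$.
\end{lemma}

\begin{proof}
The two environments have the same possible histories, and the factor in (\ref{eq:change}) is at most $L$. Under $\mu$, the policy of Lemma~\ref{lem:block} earns less than $r^\nu_b-\eps L$ with probability at most $\sqrt{L\cdot L^{-15}}=L^{-7}$. This bounds the bid. Under $\nu$, the expert fails with probability at most $\sqrt{L\cdot L^{-7}}=L^{-3}$.
\end{proof}

\paradot{The auction policy}
Let $\mathcal E_j$ be a finite set of experts for epoch $j$. All of them are live at the start of the epoch. In each block, follow a live expert with the highest bid. Drop an expert for the rest of the epoch as soon as its numbers $f$ of failures and $u$ of uses in this epoch satisfy $f>u/j$.

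Dropping models that earn less than they promise is a familiar device \cite{RH08,LHS13}, and auctions among hypotheses appear in \cite{ODC23}. What we need here is that each additional expert costs only one block, with no logarithmic factor.

\begin{lemma}[auction]\label{lem:auction}
Suppose that $L_j|\mathcal E_j|=o(2^j)$. Let $\nu$ be the true environment and $J$ a set of epochs. Suppose that for each $j\in J$ a fixed expert $e_j\in\mathcal E_j$, with bids $q_b$, fails with probability at most $j^{-3}$ in every block and from every possible history. Then the auction policy almost surely satisfies
\[
 \sum_{b\subset I_j}(q_b-r_b)^+=o(2^j)\qquad(j\to\infty,\ j\in J).
\]
\end{lemma}

\begin{proof}
Let $f$ and $u$ be the counters of $e_j$, and put $Z=j^{2f}e^{-u/j}$. A use of $e_j$ multiplies $Z$ by a factor with conditional mean at most $(1+j^2j^{-3})e^{-1/j}\le1$. So $Z$ is a nonnegative supermartingale that starts at $1$. If $e_j$ is dropped, then $f\ge1$ and $u/j<f$, so $Z\ge(j^2/e)^f\ge j^2/e$ for $j\ge2$. By the maximal inequality, this has probability at most $e/j^2$. Thus, almost surely, $e_j$ stays live for all large $j\in J$.

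In such an epoch, $r_b\ge q_b$ unless the expert followed in $b$ fails. An expert used $u$ times fails at most $1+u/j$ times. So there are at most $|\mathcal E_j|+B_j/j$ failures, and each adds at most $L_j$ to the sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, sufficiency]
Write $g_j=g(2^j)$. For large $j$ we have $g_{j+1}\le2g_j$, so $j+\max_{k\in I_j}d(k)=o(g_j)$. Choose the block lengths so that
\[
 j+\max_{k\in I_j}d(k)=o(L_j)\qquad\text{and}\qquad L_j=o(g_j).
\]
Let $\Theta=\bigcup_iA_i$, where $A_i$ satisfies (\ref{eq:thin}) with constant $C_i$. For large $j$, the set $A_i$ has a $C_i\delta_g(2^j)$-net of at most $C_i2^j/g_j=o(2^j/L_j)$ points. Let $\mathcal E_j$ consist of the experts $\nu_\theta$ with $\theta$ in the nets of $A_1,\dots,A_{i_j}$. Here $i_j\to\infty$ so slowly that these nets exist and $L_j|\mathcal E_j|=o(2^j)$. Use the auction policy.

Let the true environment $\nu$ have its parameter in $A_i$. For all large $j$, some $\mu\in\mathcal E_j$ satisfies
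\[
 \Delta(\nu,\mu)\le KC_i^2\,\frac{\ln g_j}{g_j}\le\frac{\ln L_j}{L_j}.
\]
The second inequality holds because
\[
 \frac{L_j}{g_j}\cdot\frac{\ln g_j}{\ln L_j}=\frac{L_j}{g_j}\Big(1+\frac{\ln(g_j/L_j)}{\ln L_j}\Big)\to0.
\]
Since $L_j\ge j$ eventually, Lemmas~\ref{lem:bid} and~\ref{lem:auction} give (\ref{eq:goal}) for every $\eps>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dim}, positive parts]
(i) Choose $\gamma\in(\alpha,1)$ with $\dim_P\Theta<D_\gamma$, and let $g(k)=k^\gamma$. Then $\Theta$ is a countable union of sets $A$ with $N(A,\delta)\le\delta^{-D_\gamma}$ for small $\delta$. For large $k$ we have $\delta_g(k)\ge k^{-\gamma/2}$, and hence $N(A,\delta_g(k))\le k^{1-\gamma}$. So $\Theta$ is $g$-thin, and Theorem~\ref{th:main} applies.

(ii) Choose $\gamma\in(\alpha,1)$ and $t$ with $\dim_H\Theta<t<D_\gamma$, and let $L_j=2^{\lceil\gamma j\rceil}$. The $t$-dimensional Hausdorff measure of $\Theta$ is zero. So there are balls with centres $\theta_i$ and radii $\rho_i>0$ such that $\sum_i\rho_i^t\le1$ and each point lies in infinitely many of them. Let $\mathcal E_j$ consist of the experts $\nu_{\theta_i}$ with $\rho_i\ge L_j^{-1/2}/j$. Then
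\[
 L_j|\mathcal E_j|\le j^tL_j^{1+t/2}=o(2^j).
\]
Use the auction policy.

Let $\nu=\nu_\theta$ be the true environment. Let $J$ be the set of large $j$ for which $\mathcal E_j$ contains an expert whose parameter is within $L_j^{-1/2}$ of $\theta$. This expert has $\Delta\le K/L_j$. By Lemmas~\ref{lem:bid} and~\ref{lem:auction}, (\ref{eq:goal}) holds along $J$.

Fix an integer $c$. For a small ball $i$ that contains $\theta$, let $j(i)$ be the last $j$ with $\rho_i\le L_j^{-1/2}$. As $L_{j+1}\le2L_j$, we have
\[
 2^{-(c+1)/2}L_j^{-1/2}\le\rho_i\le L_j^{-1/2}\qquad\text{for }j(i)-c\le j\le j(i).
\]
For large $i$, all these epochs therefore belong to $J$. At the end of epoch $j(i)$, the average reward is then at least $V^*_\nu-\eps-2^{-c}-o(1)$. This happens for infinitely many $i$, and $c$ and $\eps$ are arbitrary.
\end{proof}

For smooth families we keep the bids, but decide which experts are live by their likelihood, as in optimistic maximum likelihood estimation \cite{LCSJ22}. The counting step combines the determinant argument for linear bandits \cite{DHK08} with local polynomial approximation, which is used for smooth bandits in \cite{LWS21}.

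\begin{proof}[Proof of Theorem~\ref{th:smooth}(i) and (iii)]
We begin with (i). Let $L_j$ be the least power of two that is at least $j2^{\alpha j}$. Let $\mathcal E_j$ consist of the environments whose parameters lie on the grid of spacing $2^{-j}$. For large $j$ we have $|\mathcal E_j|\le e^{j^2}$ and $B_j\ge j^3$.

The \emph{likelihood} of $\mu$ is the product of $\mu(x_k|z_{<k}y_k)$ over the past steps of the current epoch. At the start of a block, call $\mu\in\mathcal E_j$ \emph{live} if the whole history is $\mu$-possible and its likelihood is at least $e^{-5j^2}$ times the largest one in $\mathcal E_j$. The policy follows a live expert with the highest bid.

Let $\nu$ be the true environment, and put
\[
 H_k(\mu)=\sum_x\Big(\sqrt{\mu(x|z_{<k}y_k)}-\sqrt{\nu(x|z_{<k}y_k)}\Big)^2.
\]

\emph{Step 1: live models fit the past.} Let $\Lambda(\mu)$ be the likelihood of $\mu$ divided by that of $\nu$. Let $H(\mu)$ be the sum of $H_k(\mu)$ over the past steps of the epoch. Since $\sum_x\sqrt{\mu\nu}=1-H_k(\mu)/2\le e^{-H_k(\mu)/2}$ at each step, $\sqrt{\Lambda(\mu)}\,e^{H(\mu)/2}$ is a nonnegative supermartingale that starts at $1$. By the maximal inequality and a union bound, with probability at least $1-e^{-j^2}$,
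\begin{equation}\label{eq:conf}
 \ln\Lambda(\mu)+H(\mu)\le4j^2\qquad\text{for all }\mu\in\mathcal E_j,\text{ throughout epoch }j.
\end{equation}
Almost surely this holds for all large $j$.

The grid model $\mu^*$ nearest to $\nu$ has the same supports as $\nu$, and its one-step log-probabilities differ from those of $\nu$ by $O(2^{-j})$. So $\ln\Lambda(\mu^*)\ge-j^2$ for large $j$, and (\ref{eq:conf}) shows that $\mu^*$ is always live. Every live $\mu$ has $\ln\Lambda(\mu)\ge-6j^2$, and hence
\begin{equation}\label{eq:fit}
 H(\mu)\le10j^2.
\end{equation}
Lemma~\ref{lem:bid} applies to $\mu^*$, so the winning bid is at least $r^\nu_b-\eps L$. To obtain (\ref{eq:goal}), it remains to show that there are $o(B_j)$ failures. Call a block $b$ \emph{quiet} if the model $\mu$ followed there has $\sum_{k\in b}H_k(\mu)\le1/j$, and \emph{loud} otherwise.

\emph{Step 2: quiet failures are rare.} Condition on the history before a block in which $\mu$ is followed. Define a hybrid environment $\nu'$ on this block. At step $k$ it uses the distribution of $\nu$ if the sum of $H_i(\mu)$ over the block, up to and including $i=k$, is at most $1/j$. Otherwise it uses that of $\mu$. This is well defined because $H_k(\mu)$ does not depend on $x_k$. Quiet paths have the same probability under $\nu$ and $\nu'$.

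Along every path, the product of the one-step affinities $\sum_x\sqrt{\nu'\mu}$ is at least $1-1/(2j)$. The affinity $A$ of the two laws of the block is the expectation of this product, under the one-step distributions proportional to $\sqrt{\nu'\mu}$. So $A\ge1-1/(2j)$, and the total variation distance of the two laws is at most $\sqrt{2(1-A)}\le j^{-1/2}$.

Thus a quiet failure has conditional probability at most $L^{-7}+j^{-1/2}$. By the Azuma--Hoeffding inequality and the Borel--Cantelli lemma, almost surely the number of quiet failures is at most $B_j(L^{-7}+j^{-1/2})+B_j^{2/3}=o(B_j)$ for all large $j$.

\emph{Step 3: loud blocks are few.} Cut $[0,1]^D$ into $O(\sigma^{-D})$ cubes of side at most $\sigma=(j^4\sqrt L)^{-1/s}$. We claim that, for large $j$ and given (\ref{eq:fit}), the models of any one cube are followed in fewer than $j^5$ loud blocks of the epoch.

Suppose otherwise, and let $\mu_1,\dots,\mu_{j^5}$ be the models followed in the first $j^5$ such blocks. Consider the Euclidean space with coordinates $(k,x)$, where $k$ runs through these blocks and $x$ through the percepts. Let $\|v\|_a$ be the norm of the restriction of $v$ to the $a$-th block. Along the realized history define
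\[
 v_a(k,x)=\sqrt{\mu_a(x|z_{<k}y_k)}-\sqrt{\nu(x|z_{<k}y_k)}.
\]
Then $\|v_a\|_a^2>1/j$ by loudness, $\sum_{c<a}\|v_a\|_c^2\le10j^2$ by (\ref{eq:fit}), and $\|v_a\|^2\le2\cdot2^j$.

The functions $\theta\mapsto\sqrt{\nu_\theta(x|hy)}$ have uniformly bounded derivatives up to order $s$. On the cube, each differs by $O(\sigma^s)$ from its Taylor polynomial of degree $s-1$ at the centre. Let $W$ be spanned by the vectors of Taylor coefficients, one for each monomial, and by the vector $\sqrt\nu$. Then $\dim W\le1+s^D$, and there are $v_a'\in W$ with
\[
 \|v_a-v'_a\|^2=O(\sigma^{2s}j^5L)=O(j^{-3}).
\]
For large $j$ it follows that
\[
 \|v'_a\|_a^2\ge\frac1{4j},\qquad\sum_{c<a}\|v'_a\|_c^2\le11j^2,\qquad\|v'_a\|^2\le3\cdot2^j.
\]
Define positive definite quadratic forms on $W$ by
\[
 Q_a(v)=2^{-j}\|v\|^2+\sum_{c\le a}\|v\|_c^2\qquad(0\le a\le j^5).
\]
We have $Q_a\ge Q_{a-1}$. Also $Q_{a-1}(v'_a)\le12j^2$, so $Q_a(v'_a)\ge(1+1/(48j^3))\,Q_{a-1}(v'_a)$. Hence all eigenvalues of $Q_a$ relative to $Q_{a-1}$ are at least $1$, and one is at least $1+1/(48j^3)$. On the other hand, $Q_{j^5}\le(1+2^j)Q_0$. Comparing determinants gives
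\[
 \Big(1+\frac1{48j^3}\Big)^{j^5}\le(1+2^j)^{1+s^D},
\]
which is false for large $j$. This proves the claim.

The total length of the loud blocks is therefore
\[
 O(Lj^5\sigma^{-D})=j^{O(1)}\,2^{\alpha(1+D/(2s))j}=o(2^j).
\]
This completes the proof of (i).

For (iii), note that Steps 2 and 3 do not require $\nu$ to belong to the same family as the model followed. The constants in Step 3 depend on that family, on $s$ and on $\alpha$, but not on $\nu$. At \emph{stage} $i$, use $\alpha=i/(i+1)$, and let $\mathcal E_j$ be the union of the grids of the first $i$ families. Analyse each of them with an $s$ for which $\alpha<2s/(2s+D)$.

There is an increasing sequence $j_i$ such that, at stage $i$ and for all $j\ge j_i$, we have $|\mathcal E_j|\le e^{j^2}$ and $B_j\ge j^3$, and Step 3 bounds the total length of the loud blocks by $2^j/i$. Use stage $i$ for $j_i\le j<j_{i+1}$. If $\nu$ has recovery rate $k^\gamma$ with $\gamma<1$, then its family is eventually included, and the hypothesis of Lemma~\ref{lem:block} holds. Steps 1--3 again give (\ref{eq:goal}).
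\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exp}(i)]
For rational $\eps>0$, rational $v$ and an integer $C\ge1$, let $\Theta_{\eps,v,C}$ be the set of parameters whose environment $\mu$ has $V^*_\mu\ge v$ and $\phi_\mu(n,\eps)\le Ce^{-n/C}$ for all $n$. Choose a countable dense subset of each of these sets. For each environment $\mu$ so chosen, and the corresponding $\eps$, form an expert. It bids $r^\mu_b-2\eps L$, and it follows the recovering policy of $\mu$ for the history at the start of the block.

There are countably many experts. By diagonalization we can choose $L_j=o(2^j)$ such that $j^2=o(L_j)$, and $\max_{k\in I_j}d_\mu(k,\eps)=o(L_j)$ for each expert. Let $\mathcal E_j$ contain the first $\lfloor\sqrt{B_j}\rfloor$ experts, and use the auction policy.

Let $\nu$ be the true environment, and fix rationals $\eps>0$ and $v<V^*_\nu$. The parameter of $\nu$ lies in some $\Theta_{\eps,v,C}$. By continuity, the dense subset contains a $\mu$ with $\Delta(\nu,\mu)\le1/(2C)$. For large $j$, (\ref{eq:vs}) with $n=L-1$ shows that its expert fails under $\mu$ with probability at most $Ce^{-(L-1)/C}$. By (\ref{eq:change}), it fails under $\nu$ with probability $O(e^{-L/(4C)})$, which is eventually below $j^{-3}$. Lemma~\ref{lem:auction} now gives
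\[
 r_{1..m}\ge r^\mu_{1..m}-2\eps m-o(m)\quad\text{a.s.}
\]
So $\liminf r_{1..m}/m\ge v-2\eps$. Let $v\uparrow V^*_\nu$ and $\eps\downarrow0$.
\end{proof}

\end{document}
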